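# A short proof of the convergence of kernel and *k*NN estimators of a surrogate density

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the small ball probability of a functional variable factorises into a function of the centre and a function of the radius, the first factor is called a surrogate density. Ferraty, Kudraszow, and Vieu (2012) obtained pointwise consistency and rates in probability for its kernel and *k*-nearest neighbour estimators, from independent observations and under a factorisation that is uniform in the centre. We derive their four theorems from one bound, using no probability inequalities other than those of Doob and Chebyshev. For the rates, their assumption on the factorisation error is read as holding at the radii that the estimator uses. An example shows that a bound at one radius is not enough, except for the box kernel with a deterministic bandwidth.

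**Keywords:** functional data; surrogate density; *k*-nearest neighbour method; small ball probability; maximal inequality

**AMS Subject Classifications:** 62G07; 62G20

## 1. Introduction

Nonparametric methods for functional data are usually built on distances between curves, and their accuracy depends on the probabilities of small balls (see Ferraty and Vieu (2006) for a general account). These probabilities also supply a replacement for the density, which in general does not exist in this setting (Delaigle and Hall 2010).

Ferraty, Kudraszow, and Vieu (2012), hereafter FKV, proposed a kernel estimator and a *k*-nearest neighbour (*k*NN) estimator of such a surrogate density. Their main result, Theorem 4.3, gives the rate $O(u_n)+O_p(k^{-1/2})$ for the *k*NN estimator, where $u_n$ bounds the error in the factorisation of the small ball probability. Later work includes Ciollaro, Genovese, Lei, and Wasserman (2014) on mode hunting and Bongiorno and Goia (2017) on the factorisation in Hilbert spaces. We know of no proof of the theorems of FKV other than the original one.

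That proof has two stages. For a deterministic bandwidth, it uses the projection of a U-statistic, a variance and covariance calculation, and kernel moment estimates from earlier papers, with separate arguments for the two types of kernel. It then reaches the random bandwidth through two transfer lemmas and an exponential inequality, following Burba, Ferraty, and Vieu (2009).

Here we write the numerator and the denominator of the estimator as the same average of two empirical distribution functions on the real line. One elementary maximal inequality controls both functions at all small radii at once. A random bandwidth can therefore be substituted directly into the resulting bound, and the projection, kernel moment estimates, transfer lemmas and exponential inequality are no longer needed. The hypotheses are those of FKV, except that we must specify the radii at which their rate assumption holds (Remarks 3.1 and 4.1).

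The ingredients are known. Integration by parts was used for kernel estimators by Nadaraya (1965), and for functional data by Ferraty, Mas, and Vieu (2007). The maximal inequality combines the classical martingale of the empirical distribution function (Shorack and Wellner 1986) with the averaging device of Hoeffding (1963, sec. 5); for empirical distribution functions of U-statistic type, see Silverman (1983) and Helmers, Janssen, and Serfling (1988). Handling random bandwidths by uniform bounds is the approach of Einmahl and Mason (2005), of Kara-Zaitri, Laksaci, Rachdi, and Vieu (2017) for functional data, and of Portier (2021) for nearest neighbours. Those papers use entropy methods, which the present problem does not require. Locating the *k*NN radius between two deterministic radii is a step that we keep from FKV.

Section 2 recalls the model. Sections 3 and 4 treat the two estimators, and Section 5 gives the example concerning the rate assumption. The one lemma is proved in Appendix 1.

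## 2. The model

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a random element $\mathbf X$ of a semi-metric space $(\mathcal F,d)$, with $d$ jointly measurable. Put $\varphi_x(r)=P(d(x,\mathbf X)\le r)$. The surrogate density $f$ and the volume term $\phi$ satisfy, for every $x\in\mathcal F$,

$$\varphi_x(r)=f(x)\phi(r)+o(\phi(r))\quad\text{as } r\to0,\qquad E f(\mathbf X)=1.$$

The error of this factorisation at radius $r$ is

$$\delta(r)=\sup_{x\in\mathcal F}\left|\frac{\varphi_x(r)}{\phi(r)}-f(x)\right|.$$

Fix $\chi\in\mathcal F$. Let $F$ and $G$ be the distribution functions of $d(\chi,\mathbf X_1)$ and $d(\mathbf X_1,\mathbf X_2)$, with empirical versions

$$F_n(r)=\frac1n\sum_{i=1}^n 1_{\{d(\chi,\mathbf X_i)\le r\}},\qquad G_n(r)=\frac1{n(n-1)}\sum_{i\ne j}1_{\{d(\mathbf X_i,\mathbf X_j)\le r\}}.$$

Since $F(r)=\varphi_\chi(r)$, $G(r)=E\varphi_{\mathbf X}(r)$ and $Ef(\mathbf X)=1$, we have

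$$|F(r)-f(\chi)\phi(r)|\le\delta(r)\phi(r),\qquad |G(r)-\phi(r)|\le\delta(r)\phi(r).\tag{1}$$

## 3. Kernel estimator

For a kernel $K$ and a bandwidth $h$, the estimator of FKV is

$$\hat f_h(\chi)=\frac{n^{-1}\sum_{i}K(d(\chi,\mathbf X_i)/h)}{\{n(n-1)\}^{-1}\sum_{i\ne j}K(d(\mathbf X_i,\mathbf X_j)/h)}.$$

We set it to zero when this expression is undefined. The hypotheses keep their original labels.

- **(H1)** (a) $\varphi_\chi(r)>0$ for all $r>0$. (b) $\delta(r)\to0$ as $r\to0$.
- **(H2)** (a) $\phi$ is positive, increasing near zero, and tends to zero at zero. (b) $f$ is bounded and $f(\chi)>0$.
- **(H3)** Either $K=1_{[0,1]}$ (the box kernel), or $K$ is non-negative, has support $[0,1]$, and has on $[0,1]$ a derivative lying between two negative constants. In the second case, $\phi(tr)/\phi(r)\to\zeta_0(t)$ as $r\to0$ for each $t\in[0,1]$, where $\int_0^1\zeta_0(t)\,dt>0$.
- **(H4)** $h=h_n\to0$ and $n\phi(h)\to\infty$.

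The box kernel uses only the ball of radius $h$, whereas the other kernels also use all smaller balls. Accordingly, put

$$\delta_K(h)=\delta(h)\ \text{ for the box kernel},\qquad \delta_K(h)=\sup_{0<r\le h}\delta(r)\ \text{ otherwise}.$$

Throughout, $u_n$ is a non-negative sequence tending to zero. The rate assumption is

- **(H1b′)** $\delta_K(h)=O(u_n)$.

*Remark 3.1* FKV write this assumption as $\delta(h)=O(u_n)$. For the box kernel the two forms are identical. For the other kernels they agree whenever the bound comes from a non-decreasing function of the radius, as when $\delta(r)=O(r^\alpha)$ and $u_n=h^\alpha$. For those kernels, Theorem 3.3 is false if the bound is imposed only at the radius $h_n$ (Section 5).

The next two results are Theorems 3.3 and 3.5 of FKV.

**Theorem 3.2** *If* (H1)–(H4) *hold, then $\hat f_h(\chi)\to f(\chi)$ in probability.*

**Theorem 3.3** *If* (H1a), (H1b′) *and* (H2)–(H4) *hold, then*

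$$\hat f_h(\chi)-f(\chi)=O(u_n)+O_p\left(\frac1{\sqrt{n\phi(h)}}\right).$$

Both follow by taking $a_n=b_n=h$ in the following proposition.

**Proposition 3.4** *Assume* (H2) *and* (H3). *Let $0<a_n\le b_n\to0$ satisfy*

$$\phi(b_n)=O(\phi(a_n)),\qquad n\phi(a_n)\to\infty,\qquad \Delta_n:=\sup_{a_n\le h\le b_n}\delta_K(h)\to0.$$

*Then*

$$\sup_{a_n\le h\le b_n}|\hat f_h(\chi)-f(\chi)|\le 2(1+f(\chi))\Delta_n+O_p\left(\frac1{\sqrt{n\phi(a_n)}}\right).$$

*Proof* Rescale $K$ so that $K(0)=1$. Let $\mu$ be the probability measure on $(0,1]$ made of the density $-K'$ on $(0,1)$ and an atom of mass $K(1)$ at $1$. Then $K(u)=\int 1_{\{u\le t\}}\,\mu(dt)$ for all $u\ge0$, so that

$$\hat f_h(\chi)=\frac{\int F_n(th)\,\mu(dt)}{\int G_n(th)\,\mu(dt)}.\tag{2}$$

We compare both integrals with $\psi(h)=\int\phi(th)\,\mu(dt)$. Take $\tau=1$ if $K(1)>0$, and otherwise take $\tau\in(0,1)$ with $\zeta_0(\tau)>0$. In both cases $K(\tau)>0$, and for some $c>0$ and all small $h$,

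$$\psi(h)\ge K(\tau)\phi(\tau h)\ge c\,\phi(h).\tag{3}$$

By (1), $F(b_n)$ and $G(b_n)$ are $O(\phi(a_n))$, and so tend to zero. Lemma 3.5 below, applied with $g(x,y)=d(\chi,x)$ and with $g(x,y)=d(x,y)$, gives

$$Z_n:=\sup_{0\le r\le b_n}\max\{|F_n(r)-F(r)|,\,|G_n(r)-G(r)|\}=O_p\left(\sqrt{\phi(a_n)/n}\right).\tag{4}$$

Let $h\in[a_n,b_n]$. By the definition of $\delta_K$, we have $\delta(th)\le\Delta_n$ for $\mu$-almost every $t$. Hence, by (1), the numerator of (2) is within $\Delta_n\psi(h)+Z_n$ of $f(\chi)\psi(h)$, and the denominator is within the same distance of $\psi(h)$. Dividing both by $\psi(h)$ and using (3), we obtain

$$\hat f_h(\chi)=\frac{f(\chi)+\theta_1}{1+\theta_2},\qquad |\theta_1|,|\theta_2|\le\eta_n:=\Delta_n+\frac{Z_n}{c\,\phi(a_n)}.$$

By (4), $\eta_n=\Delta_n+O_p(\{n\phi(a_n)\}^{-1/2})$, so $\eta_n\le1/2$ with probability tending to one. On that event, for all $h\in[a_n,b_n]$, the denominator is positive and $|\hat f_h(\chi)-f(\chi)|\le2(1+f(\chi))\eta_n$. ∎

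**Lemma 3.5** *Let $n\ge2$, let $g:\mathcal F^2\to[0,\infty)$ be measurable, and put*

$$Q(r)=P(g(\mathbf X_1,\mathbf X_2)\le r),\qquad Q_n(r)=\frac1{n(n-1)}\sum_{i\ne j}1_{\{g(\mathbf X_i,\mathbf X_j)\le r\}}.$$

*If $b\ge0$ and $Q(b)\le1/2$, then*

$$E\sup_{0\le r\le b}|Q_n(r)-Q(r)|^2\le\frac{24\,Q(b)}{n}.$$

See Appendix 1 for the proof.

## 4. *k*NN kernel estimator

The *k*NN estimator is

$$\hat f_{kNN}(\chi)=\hat f_H(\chi),\qquad H=\min\{r\ge0:\ nF_n(r)\ge k\}.$$

FKV define $H$ by the equality $nF_n(r)=k$. The two definitions agree whenever theirs applies, and the one above also allows ties. Their additional hypotheses are the following.

- **(H2a′)** $\phi(r)>0$ for $r>0$, $\phi(0)=0$, and $\phi$ is continuous and strictly increasing near zero.
- **(H4′)** $k=k_n\to\infty$ and $k/n\to0$.

Write $\phi^{-1}$ for the inverse of $\phi$ near zero. For $M>0$ and large $n$, put

$$v_n=u_n+\frac1{\sqrt k},\qquad h^\pm=\phi^{-1}\left(\frac{k(1\pm Mv_n)}{nf(\chi)}\right).$$

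Since this estimator has no deterministic bandwidth, one must say where the rate assumption is to hold. We need it only for bandwidths between $h^-$ and $h^+$.

- **(H1b″)** There is a constant $C$ such that, for each $M>0$ and all large $n$, $\delta_K(h)\le Cu_n$ for all $h\in[h^-,h^+]$.

*Remark 4.1* The statement of FKV leaves the bandwidths unspecified, and their proof applies the assumption to sequences with $\phi(h)\sim k/(nf(\chi))$. If (H1b′) holds along all such sequences, then (H1b″) holds. Indeed, apply (H1b′) to a sequence that attains at least half the supremum of $\min(\delta_K,1)$ over the range $|nf(\chi)\phi(h)/k-1|\le\sqrt{v_n}$. For each $M$, this range eventually contains $[h^-,h^+]$. A bound at the single radius $\phi^{-1}(k/(nf(\chi)))$ is not enough, even for the box kernel (Section 5).

The next two results are Theorems 4.2 and 4.3 of FKV.

**Theorem 4.2** *If* (H1), (H2a′), (H2b), (H3) *and* (H4′) *hold, then $\hat f_{kNN}(\chi)\to f(\chi)$ in probability.*

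**Theorem 4.3** *If* (H1a), (H1b″), (H2a′), (H2b), (H3) *and* (H4′) *hold, then*

$$\hat f_{kNN}(\chi)-f(\chi)=O(u_n)+O_p\left(\frac1{\sqrt k}\right).$$

*Proof of Theorem 4.2* By (H1b), the sequence $u_n=\sup\{\delta(r):0<r\le\phi^{-1}(2k/(nf(\chi)))\}$ tends to zero. It satisfies (H1b″) with $C=1$, so Theorem 4.3 applies. ∎

*Proof of Theorem 4.3* Fix $M>4C/f(\chi)$, and let $n$ be large, so that in particular $Mv_n\le1/2$. The counts $N^\pm=nF_n(h^\pm)$ are binomial, and (1) gives

$$|EN^\pm-k(1\pm Mv_n)|\le Cu_n\,n\phi(h^\pm)\le kMv_n/2.$$

As $kv_n\ge\sqrt k$, it follows that

$$EN^-\le k-M\sqrt k/2,\qquad EN^+\ge k+M\sqrt k/2,\qquad \operatorname{Var}N^\pm\le EN^\pm\le2k.$$

By Chebyshev's inequality,

$$P(H\notin[h^-,h^+])\le P(N^-\ge k)+P(N^+<k)\le16/M^2.$$

Since $n\phi(h^\pm)\sim k/f(\chi)$, Proposition 3.4 applies to $[h^-,h^+]$, with $\Delta_n\le Cu_n$. Therefore

$$\lim_{L\to\infty}\limsup_{n\to\infty}P\left(|\hat f_H(\chi)-f(\chi)|>2(1+f(\chi))Cu_n+\frac L{\sqrt k}\right)\le\frac{16}{M^2}.$$

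The left-hand side does not depend on $M$, so it is zero. ∎

## 5. On the rate assumption

This section justifies the negative statements in Remarks 3.1 and 4.1. The proofs above do not depend on it.

Put $\rho_j=8^{-j}$ and $r_0=\rho_3$. Define a continuous function $e$ on $[0,r_0]$ by $e(0)=0$ and, for $j\ge4$,

$$e=1/j\ \text{ on }[\rho_j+\rho_j^3,\,2\rho_j],\qquad e=0\ \text{ on }[3\rho_j,\,8\rho_j],$$

with linear interpolation elsewhere. Let $g_1(r)=r^2$ and $g_2(r)=r^2(1+e(r))$. Both ratios $g_i(r)/r$ are increasing, because $re'(r)\ge-3/4$ on each linear piece. Hence $w_i(s)=g_i^{-1}(\min(s,r_0^2))$ is non-decreasing and $w_i(s)/s$ is non-increasing, so $w_i$ is subadditive.

Let $\mathbf X$ be uniform on the disjoint union of two circles of length one. On circle $i$, let $d$ be $w_i$ applied to the arc distance, and let points on different circles be at distance $r_0$. This defines a metric, and $\varphi_x(r)=g_i(r)$ for $x$ on circle $i$ and $r<r_0$. Thus (H1), (H2), (H2a′) and the condition on $\zeta_0$ hold, with

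$$f\equiv1,\qquad \phi(r)=r^2,\qquad \delta(r)=e(r)\quad(r<r_0).$$

Take $\chi$ on the first circle, so that $F(r)=r^2$ and $G(r)=r^2(1+e(r)/2)$. Let $j=\lfloor\frac14\log_8 n\rfloor$ and $\rho=\rho_j\asymp n^{-1/4}$. By (2) and (4), uniformly in $h\in[\rho,8\rho]$,

$$\hat f_h(\chi)=\frac{\int t^2\,\mu(dt)}{\int t^2(1+e(th)/2)\,\mu(dt)}+O_p(n^{-1/4}).\tag{5}$$

(a) *One cannot replace $\delta_K$ by $\delta$.* Let $K(u)=1-u$ on $[0,1]$, so that $\mu$ is Lebesgue measure. For $h\in[3\rho,8\rho]$ we have $\delta(h)=0$, while

$$\int_0^1t^2e(th)\,dt=h^{-3}\int_0^hr^2e(r)\,dr\ge c'/j$$

for a constant $c'>0$. Take $h=5\rho$ for the kernel estimator. For the *k*NN estimator take $k=\lfloor25n\rho^2\rfloor$, so that $H/\rho\to5$ in probability by Chebyshev's inequality. By (5), both errors are at least of order $1/\log n$. With $\delta$ in place of $\delta_K$ and $u_n=n^{-1/4}$, Theorems 3.3 and 4.3 would give $O_p(n^{-1/4})$.

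(b) *One radius is not enough for the kNN estimator.* Take the box kernel and $k=\lfloor n\rho^2\rfloor$, so that $\delta(\phi^{-1}(k/n))=0$ for large $n$. The binomial count $nF_n(\rho+\rho^3)$ has mean $k+O(1)$ and variance asymptotic to $k$. The central limit theorem gives $P(H>\rho+\rho^3)\to1/2$, while $P(H\le2\rho)\to1$. When both events occur, $e(H)=1/j$. By (5), the error is then of order $1/\log n$, so it is not $O_p(k^{-1/2})$.

*Remark 5.1* For kernels other than the box kernel, the rate proofs of FKV rest on their Equation (A18),

$$\sup_{x\in\mathcal F}\left|\frac{EK(d(x,\mathbf X)/h)}{\phi(h)}-\alpha_1f(x)\right|=O(u_n),$$

where $\alpha_1>0$ is a constant. This does not follow from $\delta(h)=O(u_n)$, as case (a) shows. If one prefers to assume both bounds at the bandwidths concerned, in place of the bound on $\delta_K$, our proofs still apply. It suffices to take $\psi(h)=\alpha_1\phi(h)$ in Proposition 3.4, since the two integrals in (2) are then within $O(u_n)\psi(h)+Z_n$ of $f(\chi)\psi(h)$ and $\psi(h)$, respectively.

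## 6. Conclusions

The two consistency theorems of FKV, and their two rate theorems with the rate assumption read as (H1b′) and (H1b″), all follow from Proposition 3.4. Part of the saving comes from asking less of the denominator. FKV show that its relative fluctuation at a deterministic bandwidth is $O_p(n^{-1/2})$. We do not recover that auxiliary result, because the theorems only require the denominator to be as accurate as the numerator. This weaker bound is easy to obtain simultaneously for all radii, which reduces the *k*NN case to locating $H$.

## Appendix 1. Proof of Lemma 3.5

We use Doob's inequality: a right-continuous square-integrable martingale $W$ on $[0,b]$ satisfies $E\sup_{r\le b}W(r)^2\le4EW(b)^2$ (Revuz and Yor 1999, chap. II, sec. 1).

Let $m=\lfloor n/2\rfloor\ge n/3$. The variables $Y_i=g(\mathbf X_{2i-1},\mathbf X_{2i})$, $1\le i\le m$, are independent with distribution function $Q$. Let $\tilde Q$ be their empirical distribution function, and let $\mathcal G_s$ be generated by the events $\{Y_i\le t\}$ with $t\le s$ and $i\le m$. For $0\le s\le r\le b$, independence gives

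$$P(Y_i>r\mid\mathcal G_s)=1_{\{Y_i>s\}}\frac{1-Q(r)}{1-Q(s)}.$$

Thus

$$W(r)=\frac{1-\tilde Q(r)}{1-Q(r)}-1=\frac{Q(r)-\tilde Q(r)}{1-Q(r)}$$

is a bounded right-continuous martingale on $[0,b]$. Since $|\tilde Q-Q|\le|W|$, Doob's inequality yields

$$E\sup_{0\le r\le b}|\tilde Q(r)-Q(r)|^2\le4EW(b)^2=\frac{4Q(b)}{m(1-Q(b))}\le\frac{24\,Q(b)}n.$$

Finally, $Q_n$ is the average of the $n!$ versions of $\tilde Q$ obtained by permuting the sample, because every ordered pair $(i,j)$ with $i\ne j$ occurs equally often. These versions have the same law, and the squared supremum norm is convex. The same bound therefore holds for $Q_n$. ∎
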